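# DEFENDING COMBINATORIAL BANDITS: BEYOND TRUSTED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Combinatorial Multi-Armed Bandit (CMAB), observing the reward of each basic arm allows faster learning than observing only the total. An attacker who is charged for changing the total can, however, move reward between basic arms for free, and this is enough to give CUCB linear regret. We show that a learner can keep the benefit of per-arm feedback without trusting it. Suppose there are $m$ independent basic arms, and the superarms, of size at most $d$, are the paths of an acyclic graph or the bases of a matroid. A single learner has regret $\tilde O(\sqrt{mdT})$ when it is not attacked. It has regret $\tilde O(d\sqrt{mT})$ under every adaptive attack of cost at most $\sqrt{dT/m}$, however much reward is moved. Up to logarithms, these are the optimal semi-bandit rate, the optimal full-bandit rate and the largest tolerable cost. The result extends to correlated arms, and to arbitrary superarms with $d$ replaced by $m$. More generally, we determine the whole frontier between regret without attack, regret under attack and attack cost. The main tool is an audit in which a coin, tossed after each report, decides the sign with which that report is counted, so that lies cancel.

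## 1 INTRODUCTION

Bandit algorithms can be steered by an attacker who alters their feedback (Jun et al., 2018; Liu and Shroff, 2019). For combinatorial bandits, Balasubramanian et al. (2024) and the paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards* (henceforth ACB) study which target superarms can be forced on a learner. They find that the structure of the superarms sometimes protects it. Neither work determines how much protection a learner can obtain by design, or at what price.

In the model of ACB, the attacker may alter the reward of every basic arm played, and pays the absolute value of the sum of the alterations. Moving reward from one basic arm to another therefore costs nothing. This is a natural model when the total is hard to falsify and its breakdown is easy to falsify. A sender measures the delay of a route but relies on routers for per-link delays. An advertiser knows its revenue but relies on a platform to attribute it to channels.

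The learner thus faces a dilemma. If it uses the breakdown, it is exposed to free attacks. If it uses only the totals, its regret grows by a factor between $\sqrt d$ and $d$, even when nobody attacks.

**Original contribution** We show that the learner need not choose, and we give the trade-off up to logarithmic factors. Let there be at most $2^k$ superarms. Let $\gamma\in[1,d]$ measure the dependence between arms, with $\gamma=1$ for independent arms and $\gamma=d$ for arbitrary ones. Define

$$H=m\min\{\gamma k,d\},\qquad B=\gamma dmk,\qquad V=\gamma dm. \tag{1}$$

These are the complexities of learning from honest reports, learning from totals, and verifying reports against totals. Consider the worst case over path problems with these parameters, and let $T\ge V^2$. Regret $R$ without attack and regret $R'\in[R,T/8)$ under attacks of cost $C\le T/2$ are attainable together exactly when, up to logarithmic factors,

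$$R\gtrsim\sqrt{HT}+mC,\qquad R'\gtrsim\sqrt{BT},\qquad R\,R'\gtrsim VT. \tag{2}$$

The upper bound also holds for every matroid. For arbitrary superarms it holds with $V=\gamma m^2$, which is tight when $d$ is of order $m$.

The central fact is that $V$ does not depend on $k$. Verifying exponentially many superarms costs no more than verifying $m$ of them. Consequently, both optimal rates are attainable at once exactly when $k\gtrsim\max\{\sqrt d,\gamma\}$. This includes the worst case $k\approx d$, shown in Table 1.

| Learner | Superarms | Arms | No attack | Under attack |
|---|---|---|---|---|
| CUCB | any | any | $\sqrt{mdT}$ | linear |
| Totals only | any | any | $d\sqrt{\gamma mT}$ | $d\sqrt{\gamma mT}$ |
| Ours | paths, matroids | independent | $\sqrt{mdT}$ | $d\sqrt{mT}$ |
| Ours | paths, matroids | correlated | $\sqrt{mdT}$ | $d^{3/2}\sqrt{mT}$ |
| Ours | any | independent | $m\sqrt T$ | $m^{3/2}\sqrt T$ |
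| Ours | any | correlated | $m\sqrt T$ | $m^2\sqrt T$ |

**Table 1:** Worst-case regret, up to logarithms, without attack and under zero-cost attacks. In each of the last four rows, one learner attains both entries and neither entry can be improved.

**Related works** Attackability has also been characterized for linear bandits (Wang et al., 2022) and linear MDPs (Aguilar Escamilla et al., 2026). Robust semi-bandit algorithms (Xu and Li, 2021; Dong et al., 2022) charge for changes to individual arms, so their guarantees do not cover free transfers. Robust linear bandit algorithms (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024) can be run on the totals, but then pay the full-bandit rate without attack. Rangi et al. (2022) let the learner buy uncorrupted observations, whereas our learner can never obtain a certified per-arm reward. For the two minimax rates taken separately, see Audibert et al. (2014), Kveton et al. (2015) and Cohen et al. (2017).

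The closest trade-offs are those of Lattimore (2015) for classical bandits and Cutkosky et al. (2022) for linear bandits on the unit ball. Both concern one action favoured in advance. Our untrusted source is adaptive, and it is noisy even when honest. That verification can be cheaper than learning is the theme of Goldwasser et al. (2021).

Our audit borrows the multiscale sampling of Levin (1987) and the randomized telescoping sums of McLeish (2011) and Rhee and Glynn (2015). Replaying a random action to test a hint appears in Cutkosky et al. (2022). Other tools are credited where they are used.

## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m\ge2$ basic arms and a family $\mathcal S$ of at most $2^k$ superarms, with $k\ge1$. Each superarm has size at most $d\le m$, and we identify it with its indicator vector. In round $t\in[T]$ the learner selects $S_t\in\mathcal S$ and the environment draws $X_t=\mu+\xi_t$, where $\mu\in[-1,1]^m$.

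The vectors $\xi_t$ are i.i.d. and centred, with $1$-sub-Gaussian coordinates. For every $x$ supported on a superarm, $\langle x,\xi_t\rangle$ is sub-Gaussian with variance proxy $\gamma\|x\|^2$. This holds with $\gamma=1$ for independent arms, and always holds with $\gamma=d$. After rescaling, the model covers all three reward scenarios of ACB.

The gap of a superarm $a$ is $\max_{b\in\mathcal S}\langle b-a,\mu\rangle$. The regret is the expected sum of the gaps of $S_1,\dots,S_T$. The notation $\tilde O$ hides powers of $\log(mT)$. We single out two structures.

**Condition 2.1** (Paths). *The basic arms are the edges of a directed acyclic graph, and $\mathcal S$ is the set of its source–sink paths.*

**Condition 2.2** (Matroids). *$\mathcal S$ is the set of bases of a matroid.*

The independent sets of a rank-$d$ matroid, such as all sets of at most $d$ arms, reduce to Condition 2.2 by padding with $d$ dummy arms of reward zero.

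### 2.2 ADVERSARIAL ATTACK FRAMEWORK

The learner observes *reports* $\hat X_{i,t}=X_{i,t}+A_{i,t}$ for $i\in S_t$. We call their sum the *total*. As in ACB, the attacker pays

$$C(T)=\sum_{t=1}^T\Big|\sum_{i\in S_t}A_{i,t}\Big|.$$

The attacker knows $\mu$, the algorithm, the past, $S_t$ and $X_t$. It sees each of the learner's coins once it is tossed, but cannot foresee coins or rewards. Our upper bounds remain valid if it is charged arm by arm, since that only raises its cost.

For a given learner, $R_{\rm hon}$ denotes the worst-case regret without attack. We write $R_{\rm att}(C)$ for the worst-case regret over environments and attacks with $C(T)\le C$. The learner knows $T$, $\gamma$ and the budget $C\in[0,T]$.

## 3 ATTACK STRATEGIES

Free transfers already defeat CUCB. Take $\mathcal S=\{\{1,2\},\{1,3\}\}$ with deterministic rewards $(0,1,\tfrac12)$. Whenever $\{1,2\}$ is played, the attacker swaps the two rewards. CUCB compares only the indices of arms 2 and 3, whose reported means are $0$ and $\tfrac12$. It therefore plays the optimal superarm $O(\log T)$ times, and the attacker pays nothing.

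The next proposition limits every learner. None of its attacks needs to know $\mu$.

**Proposition 3.1.** *Let $1\le k\le d\le m$ and $1\le\gamma\le d$ be integers. There is a family satisfying Condition 2.1, with $O(m)$ arms, superarms of size $O(d)$ and $\log|\mathcal S|=O(k\log m)$, on which every learner satisfies the following for $T\ge B$:*

- *(a) $R_{\rm hon}\ge\sqrt{HT}/8$;*
- *(b) $R_{\rm att}(0)\ge\sqrt{BT}/8$;*
- *(c) $R_{\rm att}(0)\ge\frac1{50}\min\{T,\,VT/R_{\rm hon}\}$;*
- *(d) $R_{\rm att}(C)\ge T/8$ whenever $4R_{\rm hon}/m\le C\le T/2$.*

*If $\gamma=1$ or $k=d$, the family also satisfies Condition 2.2.*

For (b) and (c), the attacker hides the advantage of a good arm in the noise of $d$ arms that belong to every superarm. The proofs are standard changes of measure. The main work of the paper is to match these bounds.

## 4 DEFENSE STRATEGIES

From now on, $V=\gamma dm$ if Condition 2.1 or 2.2 holds, and $V=\gamma m^2$ otherwise.

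**Theorem 4.1.** *For every $R\ge\sqrt{HT}+m(C+d)$, Algorithm 2 satisfies*

$$R_{\rm hon}=\tilde O(R),\qquad R_{\rm att}(C)=\tilde O\Big(R+\frac{VT}{R}+\sqrt{BT}\Big).$$

*The regret incurred until it raises an alarm is $\tilde O(R+VT/R)$. Without attack, its regret is also $\tilde O(V/\Delta+m(C+d))$, where $\Delta$ is the smallest positive gap.*

Theorem 4.1 and Proposition 3.1 give (2). To obtain Table 1, let $T\ge md$ and $C\le\sqrt{dT/m}$, and take $R=3\sqrt{mdT}$. We may always take $k=\tilde O(d)$. Under either condition, $VT/R\le\gamma\sqrt{mdT}\le d\sqrt{\gamma mT}$. For arbitrary families, $VT/R\le d\sqrt{\gamma mT}$ holds whenever $d^3\ge\gamma m^2$, and in particular for $d=m$.

For independent arms on paths and matroids, the theorem says more. The regret before an alarm is $\tilde O(\sqrt{mdT})$, so an attacker who stays undetected cannot raise the regret above the honest minimax rate.

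**Conventions** Fix an active set $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\ge2$, and a power of two $n$. Put

$$\Lambda=\lceil c_0\ln(mnT)\rceil,\qquad\sigma=\sqrt{\Lambda\gamma d},\qquad\operatorname{osc}(x)=\max_{a,a'\in\mathcal A}\langle a-a',x\rangle,$$

where $c_0$ is a large absolute constant. We only use $n$ polynomial in $m$ and $T$. "With high probability" (w.h.p.) means with failure probability $\mathrm{poly}(m,n,\Lambda)\,e^{-\Omega(\Lambda)}$, which is at most $(mT)^{-2}$ for large $c_0$.

**Two estimates** Let $p\in\operatorname{conv}\mathcal A$ maximize $\sum_i\ln p_i$, where the sum is over the arms used by $\mathcal A$. Write $p$ as the mean of a distribution $\pi_1$ on at most $m+1$ members of $\mathcal A$. To form the *reported estimate* $\hat\mu$, play each $b$ exactly $\lceil n\pi_1(b)\rceil$ times and average the reports of each arm. Unused arms get the value $0$.

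There is also a distribution $\pi_2$ on $\tilde O(m)$ members of $\mathcal A$ such that $\Sigma=\mathbb E_{\pi_2}bb^\top$ has range $\operatorname{span}\mathcal A$ and $a^\top\Sigma^+a\le2m$ on $\mathcal A$ (Lattimore et al., 2020, Theorem 4.4). To form the *safe estimate* $\tilde\mu$, play each $b$ exactly $\lceil n\pi_2(b)\rceil$ times and apply least squares to the totals.

**Lemma 4.2.** *Without attack, w.h.p. $\|\hat\mu\|_\infty\le2\sqrt\Lambda$ and $\max_{a\in\mathcal A}|\langle a,\hat\mu-\mu\rangle|\le\sqrt{\Lambda H/n}$. Under any attack, w.h.p. $\max_{a\in\mathcal A}|\langle a,\tilde\mu-\mu\rangle|\le\sqrt{2\Lambda B/n}+2mC/n$.*

**Checking a claim** The procedure $\mathrm{Check}(Q,x,N,\tau)$ takes a distribution $Q$ on superarms, a claimed mean vector $x$, a power of two $N\le n$ and a tolerance $\tau$. For each $q\in\{1,2,4,\dots,N\}$, it draws $\Lambda N/q$ independent superarms from $Q$ and plays each one $q$ times. It raises an alarm if the average total of some drawn $b$ differs from $\langle b,x\rangle$ by more than $\tau+\sigma/\sqrt q$.

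**Lemma 4.3.** *The following hold w.h.p.*

- *(i) If there is no attack and every drawn $b$ has $|\langle b,x-\mu\rangle|\le\tau$, there is no alarm.*
- *(ii) Suppose there is no alarm and the attacker spends $C'$ during the check. Then there are a set $\mathcal B$ with $Q(\mathcal B)\le1/N$ and a function $u:\mathcal S\to[0,1]$ with $\mathbb E_Qu\le\Lambda/N$ such that*

$$|\langle b,x-\mu\rangle|\le\tau+2\sigma\sqrt{u(b)}+C'u(b)\qquad\text{for all }b\notin\mathcal B.$$

**Auditing arbitrary superarms** The audit raises an alarm if $\|\hat\mu\|_\infty>2\sqrt\Lambda$. Otherwise it runs $\mathrm{Check}(\pi_2,\hat\mu,n,\sqrt{\Lambda\gamma m/n})$. The tolerance must allow for the honest error of $\hat\mu$, and lies can hide within it. This is why the audit only achieves $V=\gamma m^2$.

**Auditing paths and matroids** To do better, we ask for sharper reports on small random patches of arms.

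A *scheme* for $\mathcal A$ is a finite probability space with the following data:

- random superarms $b^1,b^2,b\in\mathcal S$ with $b\subseteq b^1\cup b^2$, each with expectation in $\operatorname{conv}\mathcal A$;
- a random variable $\omega$, the *patch*, which determines $b^1$ and $b^2$;
- real random variables $\psi_1,\dots,\psi_M$, and a set $I(a)\subseteq[M]$ for each $a\in\mathcal A$;
- a point $z\in\operatorname{conv}\mathcal A$.

Write $\Psi_a=\sum_{i\in I(a)}\psi_i$ and $g_i(\omega)=\mathbb E[\psi_ib\mid\omega]$. The aim is to have $\mathbb E[\Psi_ab]\approx a-z$, so that the value of $a$ can be read off the patches. Define

$$\kappa(a)=\mathbb E\Psi_a^2,\qquad\beta(a)=\max|\Psi_a|,\qquad\rho(a)=\|a-z-\mathbb E[\Psi_ab]\|_1,$$

$$w(a)=\sqrt{\log_2(2M)}\sum_{i\in I(a)}\big(\mathbb E\|g_i(\omega)\|^2\big)^{1/2}.$$

The quantities $\kappa$ and $\beta$ control the effect of free and paid lies, respectively. The quantity $w$ controls honest noise over all superarms at once. The *load* of $a$ is

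$$F(a)=\frac{\kappa(a)+\beta(a)}m+\frac{w(a)}{\sqrt{md}}+n\rho(a).$$

**Lemma 4.4.** *Under Condition 2.1 or 2.2, for every $\mathcal A$ and $n$ there is a finite mixture of schemes under which $\mathbb EF(a)=\tilde O(1)$ for all $a\in\mathcal A$.*

Let $[\cdot]$ denote clipping to $[-3\sigma,3\sigma]$. The audit raises an alarm if $\|\hat\mu\|_\infty>2\sqrt\Lambda$. Otherwise it makes $\Lambda$ runs of Algorithm 1, with fresh coins. Each run is completed even if an alarm occurs.

---

**Algorithm 1** One run of the audit

1. Draw a scheme from Lemma 4.4. Run $\mathrm{Check}(\text{law of }b,\hat\mu,n,\sigma)$.
2. For $\ell=1,\dots,n$, draw an independent patch $\omega_\ell$, and for $j=0,1,\dots$ do the following.
   - Play its $b^1$ and $b^2$, each $2^j$ times. Let $x_{\ell j}$ be the vector of average reports.
   - Run $\mathrm{Check}(\text{law of }b\text{ given }\omega_\ell,\ x_{\ell j},\ 2^j,\ \sigma2^{-j/2})$.
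   - If $2^j=n$, set $\zeta_{\ell j}=1$. Otherwise toss a fair sign $\zeta_{\ell j}$.
   - If $\zeta_{\ell j}=1$, set $J_\ell=j$ and move to the next $\ell$.
3. Raise an alarm if $|D_a|>\tau_a$ for some $a\in\mathcal A$, where

$$D_a=\frac1n\sum_{\ell=1}^n\sum_{j\le J_\ell}\zeta_{\ell j}2^j\,\mathbb E\Big[\Psi_a\cdot\big[\langle b,x_{\ell j}-\hat\mu\rangle\big]\ \Big|\ \omega=\omega_\ell\Big].$$

---

The expectation in $D_a$ is over the scheme, with the reports held fixed. The thresholds are

$$\tau_a=2\sqrt{\Lambda H/n}+3\sqrt\Lambda\,\rho(a)+\frac{\beta(a)}n+\sqrt{\Lambda\log_2(2M)}\sum_{i\in I(a)}\lambda_i,$$

$$\lambda_i^2=\frac\gamma{n^2}\sum_\ell2^{J_\ell+1}\|g_i(\omega_\ell)\|^2+\gamma\|\hat g_i-\mathbb Eg_i\|^2,\qquad\hat g_i=\frac1n\sum_\ell g_i(\omega_\ell).$$

The construction rests on the identity

$$\sum_{j\le J_\ell}\zeta_{\ell j}2^j=2^{J_\ell}-(1+2+\dots+2^{J_\ell-1})=1. \tag{3}$$

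The truth is counted exactly once on each patch. Each lie below the top level is multiplied by a sign drawn after it was told. Lies therefore form a martingale, whose increments the checks keep small.

**Proposition 4.5.** *Each of the two audits, with its own value of $V$, has the following properties for an absolute constant $c$.*

- *(i) If there is no attack and $\hat\mu$ is the reported estimate, w.h.p. there is no alarm.*
- *(ii) Under any attack, if $\operatorname{osc}(\hat\mu-\mu)>\Lambda^c\big(\sqrt{V/n}+m(C+d)/n\big)$, w.h.p. there is an alarm.*
- *(iii) If all gaps in $\mathcal A$ are at most $\varepsilon$, the audit has expected regret $\tilde O(n\varepsilon)$.*

**The learner** The learner runs phased elimination and audits the reports for as long as its allowance $R$ permits.

---

**Algorithm 2** Audited elimination

Start with $\mathcal A=\mathcal S$ and $\varepsilon=2d$. While $\varepsilon>1/T$ and $|\mathcal A|\ge2$, do the following.

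1. If no alarm has been raised, compute $x=\hat\mu$. If moreover $\varepsilon\ge V/R$, audit it with the same $n$.
2. If an alarm has been raised, now or earlier, compute $x=\tilde\mu$.
3. Keep the $a\in\mathcal A$ with $\langle a,x\rangle\ge\max_{a'\in\mathcal A}\langle a',x\rangle-\varepsilon/4$, and halve $\varepsilon$.

Then play any active superarm. Stop whenever round $T$ is reached.

---

In each step, $n$ is the least power of two that makes the relevant bound on $\operatorname{osc}(x-\mu)$ at most $\varepsilon/4$. This is the bound of Proposition 4.5(ii) for audited estimates, and twice the bound of Lemma 4.2 for the others.

## 5 CONCLUSIONS

Per-arm feedback need not be trusted to be useful. On paths and matroids, and on arbitrary families when rates are measured in $m$ alone, one learner attains both the semi-bandit rate without attack and the full-bandit rate under attack. The frontier (2) shows when a trade-off is unavoidable.

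The results have limits. The learner is not shown to be computationally efficient, and its logarithmic factors are not optimized. The lower bounds use Gaussian rewards and hold in the worst case over families. For other families with $d\ll m$, such as matchings in dense graphs, the worst-case verification complexity remains open between $\gamma dm$ and $\gamma m^2$.

## A OMITTED PROOFS

### A.1 ATTACKS

**Proof of Proposition 3.1.** Let $g=\min\{\gamma,\lfloor d/k\rfloor\}$. The graph has four parts in series:

1. a *core*, which is a path of $d$ edges;
2. a *switch* of parallel edges $0,\dots,m$;
3. $k$ stages, each with $K_1=2\lceil m/k\rceil$ parallel edges;
4. $k$ stages, each with $K_2=2\lceil m/(kg)\rceil$ parallel paths of $g$ edges.

The sizes are as claimed. If $g=1$, the paths are the bases of a partition matroid. Unspecified rewards below are identically zero. In a *noisy core*, every core edge has reward $\sqrt{\gamma/d}\,Z_t$, for one standard Gaussian $Z_t$. This satisfies the noise assumption, and the core's sum has variance $\gamma d$.

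We use a standard fact. Suppose each of $k$ stages has $K\ge2$ options, and one uniformly chosen option per stage is better by $\delta$. Suppose that removing this advantage in a stage changes the observation only when that option is played, and then by KL divergence at most $K/(8T)$. The chain rule, Pinsker's inequality and Jensen's inequality bound the total variation distance by $1/4$ on average over the option. The better option is thus played at most $T/K+T/4\le3T/4$ times on average. Hence some environment has regret at least $k\delta T/4$.

(a) In part 4, the edges of each parallel path share one standard Gaussian noise, independently across paths. The edges of the better path have mean $\Delta=\frac12\sqrt{K_2/T}\le1$. The divergence is $\Delta^2/2=K_2/(8T)$, and $\delta=g\Delta$. The regret is at least $\frac18\sqrt{2kgmT}\ge\frac18\sqrt{HT}$.

(b) Use a noisy core. In part 3, give each better edge the deterministic reward $\Delta=\frac12\sqrt{K_1\gamma d/T}\le1$. The attacker reports zero on part 3 and spreads the removed reward evenly over the core, at no cost. The divergence is $\Delta^2/(2\gamma d)=K_1/(8T)$. The regret is at least $k\Delta T/4\ge\frac18\sqrt{BT}$.

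(c) Write $R=R_{\rm hon}$ and $\Delta=\min\{\frac12,\frac V{16R}\}$. Environment $0$ has a noisy core, reward $\Delta$ on switch edge $0$, and no attack. There, some edge $j\ge1$ is played $N_j$ times with $\mathbb E_0N_j\le R/(m\Delta)$.

Environment $j$ also gives reward $2\Delta$ to edge $j$. The attacker moves the reward of every switch edge other than $0$ evenly onto the core. The divergence between the two transcripts is

$$\mathbb E_0N_j\cdot\frac{2\Delta^2}{\gamma d}\le\frac{2R\Delta}V\le\frac18.$$

By Pinsker's inequality, $\mathbb E_jN_j\le R/(m\Delta)+T/4$. Hence $R_{\rm att}(0)\ge3\Delta T/4-R/m$. Since $R_{\rm att}(0)\ge R$, we get $R_{\rm att}(0)\ge3\Delta T/8$.

(d) Use the environments of (c) with $\Delta=\frac12$, so that $\mathbb E_0N_j\le2R/m\le C/2$. Now the attacker reports zero on switch edges $1,\dots,m$ while its budget lasts. This hides the first $\lfloor C\rfloor$ plays of edge $j$. With probability at least $\frac12$, the two runs coincide and $N_j\le C$. The regret is at least $(T-C)/4\ge T/8$. $\square$

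### A.2 ESTIMATES AND CHECKS

**Proof of Lemma 4.2.** First-order optimality of $p$ gives $\sum_{i\in a}1/p_i\le m$ for all $a\in\mathcal A$. Each used arm is observed $N_i\ge\max\{1,np_i\}$ times. Without attack, for any $x$ supported on used arms,

$$\langle x,\hat\mu-\mu\rangle\ \text{ is sub-Gaussian with proxy }\ \gamma\sum_ix_i^2/N_i. \tag{4}$$

For $x=a\in\mathcal A$, the proxy is at most $\gamma m/n$. A union bound over $2^k$ superarms gives error at most $\sqrt{\Lambda k\gamma m/n}$. Also, w.h.p. $|\hat\mu_i-\mu_i|\le\sqrt{\Lambda/N_i}$ for all used arms. This bounds $\|\hat\mu\|_\infty$ and, by Cauchy–Schwarz, gives error at most $\sqrt{\Lambda dm/n}$.

The Gram matrix $G$ of the safe estimate satisfies $G\succeq n\Sigma$, so $|a^\top G^+b|\le2m/n$ on $\mathcal A$. The attack thus shifts $\langle a,\tilde\mu\rangle$ by at most $2mC/n$. The noise has proxy $\gamma d\,a^\top G^+a\le2\gamma dm/n$, and a union bound finishes the proof. $\square$

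**Proof of Lemma 4.3.** W.h.p., the average noise in every batch of $q$ plays is at most $\sigma/\sqrt q$ in absolute value. This proves (i).

For (ii), let $f(b)=|\langle b,x-\mu\rangle|$. Let $t_q$ be the largest number with $Q(f\ge t_q)\ge q/N$, so that $Q(f>t_q)<q/N$. With probability at least $1-e^{-\Lambda}$, some superarm drawn at level $q$ has $f\ge t_q$. If there is no alarm, it follows that

$$t_q\le\tau+2\sigma/\sqrt q+C'/q.$$

Put $\mathcal B=\{f>t_1\}$ and $u=0$ on $\mathcal B$. Elsewhere put $u(b)=1/q$, for the largest level $q$ with $f(b)\le t_q$. For $q<N$ we have $Q(u=1/q)\le Q(f>t_{2q})\le2q/N$, and the same bound is trivial for $q=N$. Therefore $\mathbb E_Qu\le2(1+\log_2N)/N\le\Lambda/N$. $\square$

### A.3 AUDITS

**Proof of Proposition 4.5.** Write $\eta=\mu-\hat\mu$. For (ii) we condition on $\hat\mu$. We may assume $\|\eta\|_\infty\le3\sqrt\Lambda$, since otherwise the first test raises an alarm.

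*Arbitrary superarms.* Part (i) follows from (4) and Lemmas 4.2 and 4.3(i). Part (iii) holds because the check plays $\tilde O(n)$ active superarms.

For (ii), write $\langle a,\eta\rangle=\mathbb E_{\pi_2}[(a^\top\Sigma^+b)\langle b,\eta\rangle]$. The factor $a^\top\Sigma^+b$ has second moment at most $2m$ and absolute value at most $2m$. If there is no alarm, Lemma 4.3(ii) and Cauchy–Schwarz give

$$|\langle a,\eta\rangle|\le\sqrt{2m}\Big(\sqrt{\Lambda\gamma m/n}+2\sigma\sqrt{\Lambda/n}\Big)+\frac{2m(\Lambda C+3d\sqrt\Lambda)}n$$

for every $a\in\mathcal A$. This proves (ii) with $V=\gamma m^2$.

*Paths and matroids, part (i).* Every superarm in the scheme consists of arms used by $\mathcal A$. For fixed $b$, the variable $\langle b,\eta\rangle$ therefore has proxy $\gamma d$, and $\langle b,x_{\ell j}-\mu\rangle$ has proxy $\gamma d2^{-j}$. So w.h.p. all checks pass.

Condition on the scheme, the patches and the signs, which are independent of the noise. For fixed $b$, the expected amount clipped from $\langle b,x_{\ell j}-\hat\mu\rangle$ is at most $\sigma e^{-\Lambda}$. Average this amount over $b$ given $\omega_\ell$, multiply by $2^j$, and sum over $\ell$ and $j$. By Markov's inequality, w.h.p. the sum is at most $1$. Then every $D_a$ is within $\beta(a)/n$ of $\sum_{i\in I(a)}D_i'$, where

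$$D_i'=\frac1n\sum_{\ell,j}\zeta_{\ell j}2^j\langle g_i(\omega_\ell),x_{\ell j}-\hat\mu\rangle.$$

By (3),

$$D_i'-\langle\mathbb Eg_i,\eta\rangle=\frac1n\sum_{\ell,j}\zeta_{\ell j}2^j\langle g_i(\omega_\ell),x_{\ell j}-\mu\rangle+\langle\hat g_i-\mathbb Eg_i,\eta\rangle.$$

The terms on the right use disjoint rounds, so their sum is sub-Gaussian with proxy $\lambda_i^2$. W.h.p. it is at most $\lambda_i\sqrt{\Lambda\log_2(2M)}$ in absolute value for all $i$. Finally, Lemma 4.2 gives

$$\Big|\sum_{i\in I(a)}\langle\mathbb Eg_i,\eta\rangle\Big|\le|\langle a-z,\eta\rangle|+3\sqrt\Lambda\rho(a)\le2\sqrt{\Lambda H/n}+3\sqrt\Lambda\rho(a).$$

Hence $|D_a|\le\tau_a$ for all $a$.

*Part (ii).* Consider one run, conditionally on everything before it. Let $\mathcal E$ be the event that it raises no alarm and that Lemma 4.3 holds for all its checks. Fix $a\in\mathcal A$ and condition on the scheme. Drop the argument $a$ from $\kappa,\beta,\rho,w$, and put

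$$y(b)=[\langle b,\eta\rangle],\qquad\kappa_\ell=\mathbb E[\Psi_a^2\mid\omega_\ell].$$

On $\mathcal E$, the first check gives $|\langle b,\eta\rangle|\le3\sigma+Cu(b)$ outside a set of probability $1/n$. Thus $\mathbb E|\langle b,\eta\rangle-y(b)|\le(\Lambda C+3d\sqrt\Lambda)/n$, and

$$\big|\langle a-z,\eta\rangle-\mathbb E[\Psi_ay]\big|\le3\sqrt\Lambda\rho+\beta(\Lambda C+3d\sqrt\Lambda)/n. \tag{5}$$

By (3),

$$D_a-\mathbb E[\Psi_ay]=Y_1+\frac1n\sum_{\ell,j}\zeta_{\ell j}2^jZ_{\ell j}, \tag{6}$$

where

$$Y_1=\frac1n\sum_\ell\mathbb E[\Psi_ay\mid\omega_\ell]-\mathbb E[\Psi_ay],\qquad Z_{\ell j}=\mathbb E\Big[\Psi_a\big([\langle b,x_{\ell j}-\hat\mu\rangle]-y(b)\big)\ \Big|\ \omega_\ell\Big].$$

The patches are independent and $|y|\le3\sigma$, so $\mathbb E|Y_1|\le3\sigma\sqrt{\kappa/n}$.

The difference inside $Z_{\ell j}$ is at most $\min\{6\sigma,|\langle b,x_{\ell j}-\mu\rangle|\}$ in absolute value. Let $C_{\ell j}$ be the cost spent during check $(\ell,j)$. On $\mathcal E$, Lemma 4.3(ii) and Cauchy–Schwarz give

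$$|Z_{\ell j}|\le9\sigma\sqrt{\Lambda\kappa_\ell2^{-j}}+\beta\Lambda C_{\ell j}2^{-j}.$$

Let $Z'_{\ell j}$ be $Z_{\ell j}$ clipped at the first term of this bound, and let $Y_2=\frac1n\sum_{\ell,j}\zeta_{\ell j}2^jZ'_{\ell j}$. On $\mathcal E$, the last sum in (6) differs from $Y_2$ by at most $\beta\Lambda C/n$.

We bound $Y_2$ without conditioning on $\mathcal E$. Level $j$ is reached with probability $2^{-j}$, independently of the patch. If $2^j<n$, the sign $\zeta_{\ell j}$ is tossed after $Z'_{\ell j}$ is determined. These terms are therefore martingale differences, whatever the attacker does. Each has second moment at most

$$2^{-j}\cdot4^j\cdot81\sigma^2\Lambda\kappa2^{-j}=81\sigma^2\Lambda\kappa,$$

and there are $n\log_2n$ of them. The terms with $2^j=n$ contribute at most $9\sigma\sqrt{\Lambda\kappa/n}$ to $\mathbb E|Y_2|$. Hence $\mathbb E|Y_2|=\tilde O(\sqrt{\gamma d\kappa/n})$.

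Next, $\mathbb E2^{J_\ell+1}=2+\log_2n$, so $\mathbb E\lambda_i^2\le\Lambda\gamma\,\mathbb E\|g_i\|^2/n$. The last term of $\tau_a$ thus has mean at most $\Lambda w\sqrt{\gamma/n}$.

On $\mathcal E$ we have $|D_a|\le\tau_a$. By (5) and (6), it follows that $|\langle a-z,\eta\rangle|\le U_a$ on $\mathcal E$, where

$$U_a=\tau_a+|Y_1|+|Y_2|+3\sqrt\Lambda\rho+\beta(2\Lambda C+3d\sqrt\Lambda)/n.$$

Now average over the scheme. Lemma 4.4 and $H\le V$ give

$$\mathbb EU_a=\tilde O\big(\sqrt{V/n}+m(C+d)/n\big).$$

Choose $a,a'$ attaining $\operatorname{osc}(\eta)$. They are fixed before the run. On $\mathcal E$ we have $\operatorname{osc}(\eta)\le U_a+U_{a'}$. For large enough $c$, Markov's inequality gives $\mathbb P(\mathcal E)\le1/4$. The run therefore passes with conditional probability at most $1/2$, and all $\Lambda$ runs pass with probability at most $2^{-\Lambda}$.

*Part (iii).* Level $j$ uses $\tilde O(2^j)$ rounds and is reached with probability $2^{-j}$, independently of the patch. The gap is an affine function, and $b^1,b^2,b$ have means in $\operatorname{conv}\mathcal A$. Each of them thus has expected gap at most $\varepsilon$. Summing over levels, patches and runs, and including the first check, gives $\tilde O(n\varepsilon)$. $\square$

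### A.4 CONDITIONS

**Proof of Lemma 4.4.** It suffices to find, for each full-support distribution $\nu$ on $\mathcal A$, a scheme with $\mathbb E_{a\sim\nu}F(a)\le K$, where $K=\tilde O(1)$ does not depend on $\nu$. Indeed, suppose the convex hull of all load vectors missed $\{x\in\mathbb R^{\mathcal A}:\max_ax_a<2K\}$. Separation would give a distribution $\nu_0$ with $\mathbb E_{\nu_0}F\ge2K$ for every scheme. But the scheme for $\nu=\frac23\nu_0+\frac13\,\mathrm{uniform}$ has $\mathbb E_{\nu_0}F\le3K/2$, a contradiction.

**Paths** Let $z=p=\mathbb E_\nu a$, and delete the edges with $p_i=0$. Let $p(v)$ be the flow through vertex $v$. Consider the random path $b$ that leaves $v$ along edge $i$ with probability $p_i/p(v)$. Its mean is $p$. For an edge $i=(v,v')$, set

$$\phi_i=\mathbb I(i\in b)-\frac{p_i}{p(v)}\mathbb I(b\text{ visits }v),\qquad\chi_i=\phi_i/p_i,\qquad\chi_a=\sum_{i\in a}\chi_i.$$

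Let $Y_v$ be the expected indicator vector of the path from $v$ onwards, and let $e_i$ be the $i$-th unit vector. The Markov property gives $\mathbb E[\chi_ib]=e_i+Y_{v'}-Y_v$. Summing along $a$ gives

$$\mathbb E[\chi_ab]=a-p. \tag{7}$$

This is the performance difference identity, also used for aggregate feedback by Ito et al. (2025). The variables $\chi_i$, $i\in a$, are martingale differences. Each has variance and range at most $1/p_i$.

*The patches.* Let the level of a vertex be the length of the longest path from the source to it. Let $D$ be the least power of two with $D\ge d$, and put $L=1+\log_2D$. For $0\le t\le D$, let $v_t$ be the first vertex of $b$ of level at least $t$, or the sink if there is none. Then $(v_t)$ is a Markov chain that uses at most one edge per step. Each edge can be used at only one step, given by the level of its tail.

For $0\le r<L$, let $\mathcal G_r$ be generated by the $v_t$ with $2^r\mid t$. Let $\mathcal G_{-1}$ be generated by the whole path. Note that $\mathcal G_{L-1}$ is trivial. Given $\mathcal G_r$, the path splits into independent blocks of $2^r$ steps. The variable $h_i^r=\mathbb E[\chi_i\mid\mathcal G_{r-1}]$ depends only on the block $l(i)$ that contains the step of edge $i$.

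Draw $r$ uniformly. Draw two copies $b^1,b^2$ of the path that agree on $\mathcal G_r$ and are conditionally independent given it. Let $\omega=(r,b^1,b^2)$, and let $u_l$ be the part of $b^2-b^1$ in block $l$. With independent fair signs $s_l$, define

$$b=\frac{b^1+b^2}2+\frac12\sum_ls_lu_l,\qquad\psi_i=L\,s_{l(i)}\big(h_i^r(b^2)-h_i^r(b^1)\big),\qquad I(a)=a.$$

This $b$ takes each block from $b^1$ or $b^2$, so it is a path with mean $p$. Moreover,

$$g_i(\omega)=\tfrac L2\big(h_i^r(b^2)-h_i^r(b^1)\big)u_{l(i)}.$$

*The bounds on $\rho$, $\kappa$ and $\beta$.* By the conditional independence of the blocks,

$$\mathbb Eg_i=\sum_r\mathbb E\operatorname{Cov}(h_i^r,b\mid\mathcal G_r)=\sum_r\mathbb E\Big[\big(\mathbb E[\chi_i\mid\mathcal G_{r-1}]-\mathbb E[\chi_i\mid\mathcal G_r]\big)b\Big]=\mathbb E[\chi_ib].$$

So $\rho(a)=0$ by (7). In the same way,

$$\kappa(a)=2L\sum_r\mathbb E\operatorname{Var}\big(\mathbb E[\chi_a\mid\mathcal G_{r-1}]\mid\mathcal G_r\big)=2L\operatorname{Var}\chi_a\le2L\sum_{i\in a}\frac1{p_i}.$$

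Also $\beta(a)\le L\sum_{i\in a}1/p_i$. Since $\mathbb E_\nu\sum_{i\in a}1/p_i\le m$, we get $\mathbb E_\nu(\kappa+\beta)\le3Lm$.

*The bound on $w$.* From $\|u_l\|^2\le2^{r+1}$ we get $\mathbb E\|g_i\|^2\le L\sum_r2^r\,\mathbb E(h_i^r)^2$. Therefore

$$\sum_ip_i^2\,\mathbb E\|g_i\|^2\le L\sum_r2^r\,\mathbb E\big\|\mathbb E[\phi\mid\mathcal G_{r-1}]\big\|^2. \tag{8}$$

Long blocks are noisy, but their endpoints carry little entropy. We exploit this with a form of Chang's inequality (see Impagliazzo et al., 2014).

At vertex $v$, the increment of $\langle x,\phi\rangle$ is centred and has squared range at most $2\sum_{i\text{ out of }v}x_i^2$. Hoeffding's lemma, applied step by step, gives $\mathbb Ee^{\langle x,\phi\rangle}\le e^{\|x\|^2/4}$. For an event $E$, Jensen's inequality then gives

$$\langle x,\mathbb E[\phi\mid E]\rangle\le\|x\|^2/4+\ln(1/\mathbb P(E)).$$

Taking $x=2\mathbb E[\phi\mid E]$ yields $\|\mathbb E[\phi\mid E]\|^2\le\ln(1/\mathbb P(E))$.

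For $r\ge1$, the expectation in (8) is thus at most the entropy of $\mathcal G_{r-1}$, which is at most $2^{1-r}D\ln(m+1)$. The same bound holds for $r=0$, since $\mathbb E\|\phi\|^2\le\sum_ip_i\le d$. So (8) is at most $2L^2D\ln(m+1)$. By Cauchy–Schwarz,

$$\mathbb E_\nu w\le\sqrt{\log_2(2m)}\sum_ip_i\big(\mathbb E\|g_i\|^2\big)^{1/2}=\tilde O(\sqrt{md}).$$

**Matroids** Fix $z\in\mathcal A$. Let $b^1=z$ and $\omega=b^2\sim\nu$.

*The patches.* We obtain $b$ by the swap rounding of Chekuri et al. (2010). Start from $(A,A')=(b^2,z)$. While $A\ne A'$, a fixed rule picks $i\in A\setminus A'$ and $j\in A'\setminus A$ such that $A-i+j$ and $A'-j+i$ are bases. Such a pair exists by symmetric exchange (Brualdi, 1969). At step $l$, put $u_l=e_i-e_j$ and toss a fair sign $s_l$. Replace $A'$ by $A'-j+i$ if $s_l=1$, and replace $A$ by $A-i+j$ otherwise. The final common base is

$$b=\frac{b^2+z}2+\frac12\sum_ls_lu_l.$$

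The pairs used form a perfect matching between $b^2\setminus z$ and $z\setminus b^2$. Each $u_l$ is determined before $s_l$ is tossed.

For a pair $f=(i,j)$, write $u_f=e_i-e_j$. Let $W_a(f)$ be the probability that $f$ is used when $b^2=a$, and let $W=\mathbb E_\nu W_a$. Then $\sum_fW_a(f)u_f=a-z$, and $W$ has total weight at most $d$.

We use one variable for each superarm, so $M=|\mathcal A|\le(m+1)^d$. It has the form $\Psi_a=2\sum_ls_l\varphi_a(f_l)$, where $f_l$ is the pair of step $l$ and $\varphi_a$ is chosen below. Orthogonality of martingale differences gives

$$\mathbb E[\Psi_ab]=\sum_fW(f)\varphi_a(f)u_f,\qquad\kappa(a)=4\sum_fW(f)\varphi_a(f)^2. \tag{9}$$

The pairs are disjoint, so $\operatorname{Cov}(b\mid\omega)\preceq I$. As $\mathbb E[\Psi_a\mid\omega]=0$, this gives $\|\mathbb E[\Psi_ab\mid\omega]\|^2\le\mathbb E[\Psi_a^2\mid\omega]$. Hence $w(a)=\tilde O(\sqrt{d\kappa(a)})$, and it remains to bound $\kappa$, $\beta$ and $\rho$.

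*Decomposition into expanders.* We decompose the weighted graph $W$ as in Kannan et al. (2004). Put $\alpha=1/(4\log_2m)$. In one round, repeatedly split any cluster that has a cut of weight less than $\alpha$ times the volume of its smaller side. Volumes are measured with the degrees at the start of the round.

A vertex $i$ lies on the smaller side at most $\log_2(\mathrm{vol}/\deg i)$ times. The total weight cut is therefore at most $\alpha\,\mathrm{vol}\log_2m$, which is half the edge weight. Set aside the graphs induced on the nonsingleton clusters, each of which has conductance at least $\alpha$. Repeat on the cut edges, for $\Lambda$ rounds in all.

This gives edge-disjoint graphs $G$ whose vertex counts satisfy $\sum_G|G|\le m\Lambda$. The leftover edges have total weight at most $d2^{-\Lambda}$.

*Routing inside an expander.* Let $G$ have Laplacian $L_G$ and degree matrix $D_G$. The matrix $P=I-\frac12L_GD_G^{-1}$ is nonnegative and fixes the degree vector. Its symmetrization $D_G^{-1/2}PD_G^{1/2}$ has spectrum in $[0,1]$. By Cheeger's inequality, its second eigenvalue is at most $1-\alpha^2/4$. With $t=\lceil4\Lambda/\alpha^2\rceil$, define

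$$x_G=\sum_{f\in G}W_a(f)u_f,\qquad\theta_G=\frac12\sum_{s=0}^{t-1}D_G^{-1}P^sx_G,$$

so that $L_G\theta_G=x_G-P^tx_G$.

The vector $x_G$ sums to zero and has entries in $[-1,1]$. Moreover, $\mathbb E_\nu|x_G(i)|$ is the degree of $i$ in $G$. Hence $\mathbb E_\nu\|D_G^{-1/2}x_G\|^2\le|G|$. The nonnegativity of $P$ gives the first bound below, and its spectrum gives the other two:

$$\mathbb E_\nu\|\theta_G\|_1\le\tfrac t2|G|,\qquad\mathbb E_\nu\,\theta_G^\top L_G\theta_G\le\tfrac t2|G|,\qquad\mathbb E_\nu\|P^tx_G\|_1\le\sqrt{2dm}\,e^{-\Lambda}.$$

Set $\varphi_a(f)=\langle u_f,\theta_G\rangle$ for $f\in G$, and $\varphi_a=0$ on leftover edges. The pairs of any one rounding are disjoint, so $\beta(a)\le2\sum_G\|\theta_G\|_1$. Together with (9), this gives

$$\mathbb E_\nu(\kappa+\beta)\le3tm\Lambda=\tilde O(m),\qquad\mathbb E_\nu\rho\le2d2^{-\Lambda}+m\Lambda\sqrt{2dm}\,e^{-\Lambda}\le1/n.$$

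Thus $\mathbb E_\nu F=\tilde O(1)$. $\square$

### A.5 THE LEARNER

**Proof of Theorem 4.1.** For the analysis, continue the interaction past round $T$ without attack, so that every phase is completed. Gaps are nonnegative, so the extra rounds can only increase the regret. There are $O(\log(dT))$ phases.

Call a phase *valid* if, at its start, $\mathcal A$ contains an optimal superarm and all its gaps are at most $\varepsilon$. The first phase is valid. If a valid phase uses an estimate with $\operatorname{osc}(x-\mu)\le\varepsilon/4$, the optimal superarm survives and every survivor has gap at most $\varepsilon/2$. The next phase is then valid.

By Lemma 4.2 and Proposition 4.5, w.h.p. this accuracy holds for every safe estimate and for every reported estimate that passes an audit. Without attack, w.h.p. it also holds for unaudited estimates, and no alarm is raised. The failure events add at most $2dT\cdot O(\log(dT))/(mT)^2=\tilde O(1)$ to the regret.

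In a valid phase, the three kinds of estimate cost the following.

- An audited estimate has $n=\tilde O(V/\varepsilon^2+m(C+d)/\varepsilon)$. By Proposition 4.5(iii), it costs $\tilde O(V/\varepsilon+m(C+d))$. This is $\tilde O(R)$, because $\varepsilon\ge V/R$.
- An unaudited estimate plays only active superarms. Within the first $T$ rounds it costs at most $\varepsilon\min\{T,\tilde O(H/\varepsilon^2+m)\}=\tilde O(\sqrt{HT}+md)=\tilde O(R)$.
- In the same way, a safe estimate costs $\tilde O(\sqrt{BT}+m(C+d))$.

If validity persists to the end of the loop, the remaining rounds cost at most $1$.

Without attack, w.h.p. only the first two kinds occur, so $R_{\rm hon}=\tilde O(R)$. A valid phase with $\varepsilon<\Delta$ has only optimal active superarms, and so has zero expected regret. Every other phase costs $\tilde O(V/\Delta+m(C+d))$, since $H\le V$. This proves the gap-dependent bound.

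Under attack, the audited estimates cost $\tilde O(R)$ in total. If one of them raises an alarm, all later estimates are safe and add $\tilde O(\sqrt{BT}+R)$. Otherwise, w.h.p. the first unaudited phase, if there is one, is valid and has $\varepsilon<V/R$. Every later superarm belongs to that phase's active set, whatever the attacker reports. The remaining regret is then at most $VT/R$. This proves both the bound on $R_{\rm att}(C)$ and the bound on the regret until an alarm. $\square$
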